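\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{Covariance-Intersection-based Distributed Kalman Filtering: A Network-Independent Convergence Rate for Hyperbolic Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast covariance-intersection (CI)-based distributed Kalman filtering converges. The process noise covariance is assumed positive definite and the noise-normalized transition matrices bounded. An index $\kappa\in[0,1]$ is attached to the plant alone. A periodic plant has $\kappa<1$ exactly when it is hyperbolic, that is, has no characteristic multiplier on the unit circle. If $\kappa<1$, then for arbitrary sensors, switching graphs and fusion weights, the noise-free error of each node, weighted by its information matrix, decays as $\rho^k$, where $\rho=\kappa/(1+\sqrt{1-\kappa^2})$. The information matrices forget their initial values as $\rho^{2k}$. The constants do not depend on the network, and observability is not required. The rate $\rho$ is the exact worst case for time-invariant plants made of two identical axes. Suppose in addition that the dynamics are uniformly invertible, the sensors bounded and the nonzero weights bounded below. Then a node that receives uniformly observable measurements within $D$ steps settles to accuracy $\varepsilon$ in $O(D+\log(1/\varepsilon))$ steps. In contrast, every time-invariant plant with an eigenvalue on the unit circle needs exponentially many steps on a suitably weighted path. Finally, in periodic systems the information matrices converge for every plant, observable or not.
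\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Kalman filtering, covariance intersection (CI), convergence rate, coupled Riccati equations.
\end{IEEEkeywords}

\section{Introduction}
A large sensor network usually has no fusion center, so each node must estimate the state from its own measurements and its neighbors' messages. The errors of neighboring nodes are correlated in a way that no node can track. The CI rule \cite{JU} deals with this by taking a convex combination of information matrices. Combining it with local Kalman filters gives CI-based distributed Kalman filtering \cite{BC}, which is consistent and needs one exchange per sample.

The stability of this filter has been established in increasing generality. Bounded mean-square error was proved in \cite{BC} for collectively observable plants on strongly connected graphs, and in \cite{HXF} for time-varying plants. Convergence of the covariances in time-invariant systems was proved in \cite{Qian}. Hu, Chen, Sun and Yu \cite{Hu} treated switching graphs without connectivity. They bounded the error of each node that is observable with the help of the nodes reaching it. For periodic systems in which every node has this property, they also proved periodic convergence and Schur stability of the closed loop. Two questions remain. 1) \emph{How long is the transient?} The theorems of \cite{Qian,Hu} give no rate. The Lyapunov argument of \cite{BC} gives a factor of the form $1-1/p$ per step, where $p$ bounds all the covariances. For an unstable plant, $p$ grows exponentially with the distance to the sensors, and so does the resulting bound on the settling time. 2) \emph{Does a stable node converge when other nodes diverge?} The boundedness theorem of \cite{Hu} allows this situation, but the convergence theorem excludes it.

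Experience with consensus algorithms suggests that the rate must deteriorate as the network grows. We show that for hyperbolic plants it does not. The contributions are as follows, all for positive definite process noise and bounded normalized dynamics.
\begin{itemize}
\item For time-varying plants with $\kappa<1$, we give an explicit rate $\rho<1$ that is valid for all networks, sensors and weights (Theorems 1 and 2). For uniformly invertible plants, such a uniform estimate exists only if $\kappa<1$. For time-invariant plants with two identical axes, $\rho$ is the exact worst case (Theorem 5).
\item Under the usual invertibility, observability and weight conditions, $\kappa<1$ makes the settling time at most linear in the communication latency (Theorem 3). A time-invariant plant with an eigenvalue on the unit circle needs exponential time on a suitable path (Theorem 6). For periodic plants, a slight covariance inflation restores the linear bound (Corollary 1).
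\item In periodic systems the information matrices always converge, so every node with bounded covariance converges, whatever the other nodes do (Theorem 4).
\end{itemize}

Several ingredients of the proofs are classical. We read the filter backward in time as a Markov jump linear-quadratic problem \cite{CFM}, which is related to the expansions over paths in \cite{Qian}. The exponential rescaling follows the Combes--Thomas method \cite{CT}; see \cite{DMS} for band matrices. The storage function is constructed as in \cite{Willems}, and for constant plants its existence is a form of Ando's theorem on the numerical radius \cite{Ando}. Theorem 4(i) uses Krasnosel'skii's argument for concave monotone maps \cite{Kras}. For a single Kalman filter, contraction rates that depend on the sensors are given in \cite{Bougerol}. The closest earlier result known to us in which a rate is set by the plant is \cite{Bocquet}. It concerns a single filter without process noise.

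\textbf{Notations:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. The superscripts $\T$ and $*$ denote the transpose and the conjugate transpose. Symmetric matrices are compared in the Loewner order, and tuples of them entrywise. The Kronecker product is written $\otimes$. We put $\Phi(k,t)=A(k-1)\cdots A(t)$ for $k>t$ and $\Phi(t,t)=I$.

\section{Problem Formulation}
\subsection{System description}
The plant and the $N$ sensors are
\begin{align}
x(k+1)&=A(k)x(k)+w(k),\label{plant}\\
z_i(k)&=C_i(k)x(k)+v_i(k),\quad i=1,\dots,N,\label{sens}
\end{align}
where $x(k)\in\mathbb R^n$. The noises are white and mutually uncorrelated, with covariances $Q(k)>0$ and $R_i(k)>0$. Put $S_i(k)=C_i(k)^\T R_i(k)^{-1}C_i(k)$. This matrix may be zero.

At time $k$, node $i$ gives the weight $\pi_{ji}(k)\ge0$ to node $j$, where $\sum_j\pi_{ji}(k)=1$. The weight is zero if the link from $j$ to $i$ is absent. The graph enters only through these weights.

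The filter below commutes with changes of state coordinates. We replace $x(k)$ by $Q(k-1)^{-1/2}x(k)$, which replaces $A(k)$ by $Q(k)^{-1/2}A(k)Q(k-1)^{1/2}$ for $k\ge1$. Thus \emph{we take $Q(k)=I$ from now on}, and all norms refer to these coordinates. If the original $Q(k)$ is bounded above and away from zero, the original norms differ by factors that depend only on those bounds. We exclude the trivial case in which $A(k)=0$ for all $k\ge1$.

\subsection{CI-based distributed Kalman filtering}
Let $x_i(k)$ and $P_i(k)$ be the one-step prediction of node $i$ and its covariance bound, and put $Y_i(k)=P_i(k)^{-1}$. In information form, the filter of \cite{BC,Hu} consists of two steps.

Step 1 (Measurement update and fusion):
\begin{align}
\hat Y_i(k)&=\sum_j\pi_{ji}(k)\big(Y_j(k)+S_j(k)\big),\label{fus}\\
\hat x_i(k)&=\hat Y_i(k)^{-1}\sum_j\pi_{ji}(k)\big(Y_j(k)x_j(k)\nonumber\\
&\qquad\qquad+C_j(k)^\T R_j(k)^{-1}z_j(k)\big).
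\end{align}

Step 2 (Prediction):
\begin{align}
x_i(k+1)&=A(k)\hat x_i(k),\\
P_i(k+1)&=A(k)\hat Y_i(k)^{-1}A(k)^\T+I.\label{pred}
\end{align}

\begin{assumption}
There are finite constants $a$ and $p_0$ such that $\|A(k)\|\le a$ for $k\ge1$ and $I\le P_i(1)\le p_0I$ for all $i$.
\end{assumption}

Note that $0<Y_i(k)\le I$. Define the error, the information-weighted error and the smoother gain by
\begin{gather*}
e_i(k)=x(k)-x_i(k),\qquad \eta_i(k)=Y_i(k)e_i(k),\\
M_i(k)=\hat Y_i(k)^{-1}A(k)^\T Y_i(k+1).
\end{gather*}
The noises enter the error equation additively. Its homogeneous part, which we call the \emph{noise-free error system}, is
\begin{equation}
\eta_i(k+1)=M_i(k)^\T\sum_j\pi_{ji}(k)\eta_j(k).\label{err}
\end{equation}

\subsection{Problems of interest}
We consider two problems.
\begin{itemize}
\item Find a rate of decay for \eqref{err}, and of forgetting for \eqref{fus} and \eqref{pred}, that holds on all networks. Decide for which plants such a rate exists.
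\item Determine the limiting behavior in periodic systems without assuming observability.
\end{itemize}

\section{The General Time-Varying Case}
\begin{definition}
The \emph{index} of the plant is
\begin{equation}
\kappa=\sup\frac{2\sum_{t\ge1}u_{t+1}^\T A(t)u_t}{\sum_{t\ge1}\big(|u_t|^2+|A(t)u_t|^2\big)},\label{kappa}
\end{equation}
where the supremum is over all nonzero, finitely supported sequences in $\mathbb R^n$. Its \emph{rate} is
\begin{equation}
\rho=\frac{\kappa}{1+\sqrt{1-\kappa^2}},\quad\text{so that}\quad\rho+\frac1\rho=\frac2\kappa.\label{rho}
\end{equation}
\end{definition}

The denominator in \eqref{kappa} exceeds the numerator by $|u_1|^2+\sum_t|u_{t+1}-A(t)u_t|^2$. Hence $0<\kappa\le1$. Under Assumption 1, $\kappa<1$ holds if and only if there is $\delta_0>0$ such that all these sequences satisfy
\begin{equation}
|u_1|^2+\sum_t|u_{t+1}-A(t)u_t|^2\ge\delta_0\sum_t|u_t|^2.\label{hyp}
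\end{equation}
This is the time-varying form of hyperbolicity. By Lemma A.3, a periodic plant satisfies it exactly when no characteristic multiplier has modulus one. Stable and unstable modes may both be present.

\subsection{Stability analysis}
The proof of the next theorem has three stages. First, we express the closed loop as an average of products of smoother gains along a random walk on the network. Second, we add a quadratic form that depends only on the plant to the usual Lyapunov function. The sum satisfies an inequality in which the network does not appear. Third, we control the sign of this sum, which need not be positive.

\begin{theorem}
Consider the plant \eqref{plant}, the sensors \eqref{sens} and the filter \eqref{fus}--\eqref{pred}. Let Assumption 1 hold.

(i) If $\kappa<1$, there is $c\ge1$, depending only on $a$ and $\kappa$, such that every solution of \eqref{err} satisfies
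\begin{equation}
\max_i|\eta_i(k)|\le cp_0\,\rho^{k-t}\max_j|\eta_j(t)|,\quad1\le t\le k.\label{main}
\end{equation}
In particular,
\begin{equation}
|e_i(k)|\le cp_0\|P_i(k)\|\,\rho^{k-t}\max_j|e_j(t)|.\label{main2}
\end{equation}

(ii) Conversely, let $A(k)^\T A(k)\ge a_l^2I$ for some $a_l>0$ and all $k\ge1$. Suppose that \eqref{main} holds, with fixed constants $c'$ and $\rho'<1$ in place of $c$ and $\rho$, for all single-node filters with $P(1)=I$ and $S(k)=\delta I$, $0<\delta\le1$. Then $\kappa<1$.
\end{theorem}

\begin{IEEEproof}
(i) \emph{Stage 1.} Fix a node $i$, a time $k$ and a unit vector $y$. Put $J_k=i$ and $y_k=y$. For $t=k-1,\dots,1$, set
\[
y_t=M_{J_{t+1}}(t)\,y_{t+1},
\]
and then draw $J_t=j$ with probability $\pi_{jJ_{t+1}}(t)$. We call this the \emph{backward walk} from $(i,k)$. In the proofs, $\E$ is the expectation over this walk. By \eqref{err},
\begin{equation}
y^\T\eta_i(k)=\E\big[y_t^\T\eta_{J_t}(t)\big].\label{rep}
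\end{equation}
Define
\begin{align*}
n_t&=\E|y_t|^2,& V_t&=\E\big[y_t^\T Y_{J_t}(t)y_t\big],\\
b_t&=n_t-V_t\ge0,&\sigma_t&=\E\big[y_t^\T S_{J_t}(t)y_t\big]\quad(t<k).
\end{align*}
The vector $y_t$ is fixed before $J_t$ is drawn. Hence \eqref{fus} gives $\E[y_t^\T\hat Y_{J_{t+1}}(t)y_t]=V_t+\sigma_t$. By Lemma A.1, for $1\le t<k$,
\begin{align}
\E\big[y_{t+1}^\T A(t)y_t\big]&=b_{t+1},\label{i1}\\
\E|A(t)y_t|^2&=b_{t+1}-V_t-\sigma_t,\label{i2}\\
\E|y_{t+1}-A(t)y_t|^2&=V_{t+1}-V_t-\sigma_t.\label{i3}
\end{align}
In particular,
\begin{equation}
V_t\le b_{t+1},\qquad V_t\le V_{t+1}\le V_k\le1.\label{mono}
\end{equation}

\emph{Stage 2.} Lemma A.2 provides symmetric matrices $H(t)$, depending only on the plant, such that $-\kappa I\le H(t)\le\kappa a^2I$ and
\begin{multline}
2u'^\T A(t)u\le\kappa\big(|u'|^2+|A(t)u|^2\big)\\
+u'^\T H(t+1)u'-u^\T H(t)u\label{stor}
\end{multline}
for all vectors $u$ and $u'$. Put
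\[
L_t=\E\big[y_t^\T H(t)y_t\big]+\kappa V_t.
\]
For $s>0$, apply \eqref{stor} with $u'=\sqrt s\,y_{t+1}$ and $u=y_t/\sqrt s$, and take expectations. Using \eqref{i1}, \eqref{i2}, $n_{t+1}=V_{t+1}+b_{t+1}$ and $\sigma_t\ge0$, we get
\[
2b_{t+1}\le s(L_{t+1}+\kappa b_{t+1})+s^{-1}(\kappa b_{t+1}-L_t).
\]
Equivalently,
\begin{equation}
sL_{t+1}-s^{-1}L_t\ge\big(2-\kappa(s+s^{-1})\big)b_{t+1}.\label{key}
\end{equation}
By \eqref{rho}, the choices $s=\rho$, $s=1/\rho$ and $s=1$ give
\begin{gather*}
L_t\le\rho^2L_{t+1},\qquad L_{t+1}\ge\rho^2L_t,\\
2(1-\kappa)b_{t+1}\le L_{t+1}-L_t.
\end{gather*}
Iterate the first inequality from $L_k\le\kappa(1+a^2)$ and the second from $L_1\ge-\kappa n_1$. Substitute both results in the third. With $\gamma=\kappa/(2(1-\kappa))$, this gives
\begin{equation}
b_{t+1}\le\gamma(1+a^2)\rho^{2(k-t-1)}+\gamma n_1\rho^{2(t-1)}\label{bt}
\end{equation}
for $1\le t<k$.

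\emph{Stage 3.} Let $c_1,c_2,\dots$ denote constants that depend only on $a$ and $\kappa$. Let $l\ge1$ be the least integer with $\gamma p_0\rho^{2(l-1)}\le1/2$. By minimality, $\rho^{-2l}\le c_1p_0$. Assumption 1 gives $n_1\le p_0V_1$.

If $l<k$, then \eqref{mono} and \eqref{bt} give
\[
n_1\le p_0b_{l+1}\le p_0\gamma(1+a^2)\rho^{2(k-l-1)}+n_1/2.
\]
If $l\ge k$, then $n_1\le p_0\le p_0\rho^{2(k-l)}$. In both cases $n_1\le c_2p_0^2\rho^{2k}$.

Returning to \eqref{bt}, we obtain $b_{t+1}\le c_3p_0^2\rho^{2(k-t)}$ for $1\le t<k$. For $1<t<k$ we have $n_t=b_t+V_t\le b_t+b_{t+1}$, and $n_k=1$. Therefore, for a suitable $c$,
\begin{equation}
n_t\le c^2p_0^2\rho^{2(k-t)},\qquad1\le t\le k.\label{nt}
\end{equation}
Now \eqref{main} follows from \eqref{rep} and $\E|y_t|\le\sqrt{n_t}$. Inequality \eqref{main2} follows because $e_i=P_i\eta_i$ and $|\eta_j|\le|e_j|$.

(ii) For one node, the hypothesis says that
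\[
\|M(t)\cdots M(k-1)\|\le c'\rho'^{\,k-t}.
\]
Given a finitely supported sequence $u_t$, put $d_t=u_t-M(t)u_{t+1}$. Then $u_t=\sum_{k\ge t}M(t)\cdots M(k-1)d_k$, so
\[
\sum_t|u_t|^2\le\Big(\frac{c'}{1-\rho'}\Big)^2\sum_t|d_t|^2.
\]
Sum the identity \eqref{square} of Lemma A.1 over $t$. Since $\hat Y(t)=Y(t)+\delta I$ and $Y(1)=I$, the terms containing $Y(t)$ telescope, and
\[
|u_1|^2+\sum_t|u_{t+1}-A(t)u_t|^2+\delta\sum_t|u_t|^2\ge a_l^2\sum_t|d_t|^2.
\]
Combining the last two inequalities and letting $\delta\to0$ gives \eqref{hyp}.
\end{IEEEproof}

\begin{remark}
The usual Lyapunov argument uses $V_t$ alone. If all $P_j(t)\le pI$, the left side of \eqref{i3} equals $\E|Y_{J_{t+1}}(t+1)y_{t+1}|^2\ge V_{t+1}/p$. This gives $V_t\le(1-1/p)V_{t+1}$, and hence a settling time of order $p\log(p/\varepsilon)$. In \eqref{main2} the covariance appears only as a prefactor, and the settling time is of order $\log(p/\varepsilon)$. Moreover, only the covariance of node $i$ itself appears.
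\end{remark}

\begin{remark}
Theorem 1(i) holds for each realized sequence of weights. It therefore covers random links and weights chosen online, with no lower bound on the weights. It also covers several fusion rounds per sample, since a product of weight matrices is again a weight matrix.
\end{remark}

\subsection{Forgetting and locality}
The same estimate controls the nonlinear covariance recursion. For $t\le k$, let $\mathcal C(i,k,t)$ be the set of pairs $(j,\tau)$ with $t\le\tau\le k$ such that the backward walk from $(i,k)$ has $J_\tau=j$ with positive probability. All its nodes lie within $k-t$ hops of $i$.

\begin{theorem}
Let $\kappa<1$. Consider two filters for the same plant, both satisfying Assumption 1, with information matrices $Y_j$ and $Y_j'$. Their networks may differ. Suppose that for each $(j,\tau)\in\mathcal C(i,k,t)$ they have the same $S_j(\tau)$ if $\tau<k$, and the same weights $\pi_{\cdot j}(\tau-1)$ if $\tau>t$. Then
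\begin{equation}
\|Y_i(k)-Y_i'(k)\|\le c^2p_0^2\rho^{2(k-t)}.\label{forget}
\end{equation}
In particular, \eqref{forget} holds with $t=1$ for two initial conditions on the same network.
\end{theorem}

\begin{IEEEproof}
Use the backward walk of the unprimed filter. For $t\le\tau<k$, identity \eqref{square} gives
\begin{multline*}
y_{\tau+1}^\T Y'_{J_{\tau+1}}(\tau+1)y_{\tau+1}\\
\le y_\tau^\T\hat Y'_{J_{\tau+1}}(\tau)y_\tau+|y_{\tau+1}-A(\tau)y_\tau|^2,
\end{multline*}
and equality holds when the primes are removed. Subtract the two relations and take expectations. The sensor terms cancel, so $\E[y_\tau^\T(Y'_{J_\tau}(\tau)-Y_{J_\tau}(\tau))y_\tau]$ is nonincreasing in $\tau$. At $\tau=t$ it is at most $n_t$, because $Y'_j(t)\le I$. By \eqref{nt},
\begin{equation}
Y_i'(k)-Y_i(k)\le c^2p_0^2\rho^{2(k-t)}I.\label{oneside}
\end{equation}
Exchanging the two filters proves \eqref{forget}.
\end{IEEEproof}

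\begin{remark}
Inequality \eqref{oneside} only requires the primed recursion to be defined from time $t$ on, with $0<Y_j'(t)\le I$.

Theorem 2 also shows that the filter is local in space and time. Suppose that sensors, links or weights are changed more than $d$ hops away from a node, or more than $d$ steps ago. However large the change, it moves the information matrix of that node by at most $c^2p_0^2\rho^{2d}$.
\end{remark}

\subsection{Settling time}
To bound the prefactor in \eqref{main2}, we use conditions of the kind imposed in \cite{Hu}.

\begin{assumption}
There are positive constants $a_l$, $s_u$ and $\pi_l$ such that $A(k)^\T A(k)\ge a_l^2I$, $\|S_j(k)\|\le s_u$, and every nonzero weight is at least $\pi_l$.
\end{assumption}

\begin{definition}
Node $i$ is \emph{observable with latency} $D\ge1$ if there are a set of nodes $\mathcal R$, an integer $\mu\ge1$ and a number $o>0$ such that, for all $t\ge1$,
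\begin{equation}
\sum_{\tau=t}^{t+\mu-1}\sum_{j\in\mathcal R}\Phi(\tau,t)^\T S_j(\tau)\Phi(\tau,t)\ge oI,\label{gram}
\end{equation}
and $(j,t)\in\mathcal C(i,k,t)$ whenever $j\in\mathcal R$ and $k\ge t+D$.
\end{definition}

On a fixed graph with positive weights on all links and self-loops, any $D\ge1$ that bounds the distances from the nodes of $\mathcal R$ to $i$ satisfies the last condition.

\begin{theorem}
Let Assumptions 1 and 2 hold, let $\kappa<1$, and let node $i$ be observable with latency $D$. There is a constant $K$, depending only on $a,\kappa,a_l,s_u,\pi_l,\mu$ and $o$, with the following property. If $0<\varepsilon<1$, $t\ge1$ and
\begin{equation}
k-t\ge K\big(D+\log(p_0/\varepsilon)\big),\label{settle}
\end{equation}
then the noise-free errors satisfy $|e_i(k)|\le\varepsilon\max_j|e_j(t)|$. Moreover, $\|P_i(k)-P_i'(k)\|\le\varepsilon$ for any other run on the same network that satisfies Assumption 1.
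\end{theorem}

\begin{IEEEproof}
By Lemma A.4, $\|P_i(k)\|$ and $\|P_i'(k)\|$ are at most $e^{K_0D}$ for $k>D+\mu$. The first claim follows from \eqref{main2}. The second follows from \eqref{forget} and the identity $P_i-P_i'=P_i(Y_i'-Y_i)P_i'$.
\end{IEEEproof}

\begin{remark}
The linear dependence on $D$ cannot be improved in general. If the nearest sensor is $D$ hops away, no estimator can begin to correct an error in an unstable mode in fewer than $D$ steps. Neither the number of nodes nor the spectral gap of the weights appears in \eqref{settle}.
\end{remark}

\section{The Periodic Time-Varying Case}
\begin{assumption}
The sequences $A(k)$, $S_j(k)$ and $\pi_{ji}(k)$, $k\ge1$, have a common period $T$.
\end{assumption}

The characteristic multipliers are the eigenvalues of $\Phi(T+1,1)$. They are unchanged when a plant with periodic $A$ and $Q$ is normalized.

\subsection{Convergence analysis}
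Without observability, the limiting information matrices can be singular. We therefore extend \eqref{pred} to $\hat Y\ge0$ by writing $Y_i(k+1)=\mathcal F_k(\hat Y_i(k))$, where
\begin{equation}
y^\T\mathcal F_k(\hat Y)y=\inf_u\big\{u^\T\hat Yu+|y-A(k)u|^2\big\}.\label{ext}
\end{equation}
By \eqref{square}, this agrees with \eqref{pred} when $\hat Y>0$. The map $\mathcal F_k$ is monotone and takes values between $0$ and $I$. It is continuous along decreasing sequences, since two infima can be interchanged.

The idea of the next proof is to squeeze each solution between a decreasing sequence and a multiple of the limit of that sequence. The multiple tends to one even when the limit is singular.

\begin{theorem}
Let Assumptions 1 and 3 hold. The recursion \eqref{fus}, \eqref{ext} has a largest positive semidefinite $T$-periodic solution $Y^\star$, and the following statements hold.

(i) For every initial condition, $Y_i(k)-Y_i^\star(k)\to0$ for all $i$. Hence, as $l\to\infty$, $P_i(k+lT)$ converges if $Y_i^\star(k)>0$, and its norm tends to infinity otherwise.

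(ii) If no characteristic multiplier has modulus one, then
\begin{equation}
\|Y_i(k)-Y_i^\star(k)\|\le c^2p_0^2\rho^{2(k-1)}.\label{perrate}
\end{equation}
If in addition all $Y_i^\star(k)>0$, then the steady-state transition matrix of the error over one period has spectral radius at most $\rho^T$.
\end{theorem}

\begin{IEEEproof}
(i) Let $Z$ be the solution with $Z_i(1)=I$ for all $i$. Since $Z(1+T)\le Z(1)$, monotonicity gives $Z(k+T)\le Z(k)$. Thus $Z(k+lT)$ decreases to a periodic solution $Y^\star(k)$. Every periodic solution is at most $I$, hence at most $Z$, hence at most $Y^\star$. In the same way, every run of the filter satisfies $Y(k)\le Z(k)$.

For a lower bound, let $0<\theta\le1$ and $Y=\mathcal F_k(\hat Y)$. Then
\begin{equation}
\mathcal F_k(\theta\hat Y)=\theta Y\big(I-(1-\theta)Y\big)^{-1}.\label{scale}
\end{equation}
This follows from \eqref{pred} when $\hat Y>0$, and by a decreasing limit in general.

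Let $\beta$ be the smallest nonzero eigenvalue among the finitely many matrices $Y_i^\star(k)$, and put $\beta=1$ if they all vanish. Suppose that $Y(k)\ge\theta_kY^\star(k)$ with $0<\theta_k\le1$. Then $\hat Y_i(k)\ge\theta_k\hat Y_i^\star(k)$. Applying \eqref{scale} on each eigenspace of $Y_i^\star(k+1)$ gives
\[
Y(k+1)\ge\theta_{k+1}Y^\star(k+1),\quad\theta_{k+1}=\frac{\theta_k}{1-(1-\theta_k)\beta}.
\]
We can start with $\theta_1=1/p_0$. Since $\theta_{k+1}^{-1}-1=(1-\beta)(\theta_k^{-1}-1)$, we have $\theta_k\to1$. The claim follows from $\theta_kY^\star(k)\le Y(k)\le Z(k)$.

(ii) Lemma A.3 gives $\kappa<1$. Apply \eqref{oneside} on the interval $[1+lT,k+lT]$, with $Z$ as the unprimed solution and $Z(\cdot-lT)$ as the primed one. Letting $l\to\infty$ gives
\[
0\le Z_i(k)-Y_i^\star(k)\le c^2\rho^{2(k-1)}I.
\]
Theorem 2 gives $0\le Z_i(k)-Y_i(k)\le c^2p_0^2\rho^{2(k-1)}I$. These two bounds imply \eqref{perrate}.

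If $Y^\star>0$, it is itself a run of the filter for some finite $p_0$. By \eqref{main} and Gelfand's formula, the transition matrix of \eqref{err} over one period has spectral radius at most $\rho^T$. It is similar to the transition matrix of the errors $e_i$.
\end{IEEEproof}

\begin{remark}
Part (i) removes the observability, invertibility and weight hypotheses from the convergence statement of \cite[Theorem 2]{Hu}, with convergence understood in information form.

The closed loop in \cite[Theorem 3]{Hu} acts on updated errors rather than predicted ones. The two period maps are cyclic rearrangements of the same factors, so they have the same nonzero eigenvalues. For hyperbolic plants, part (ii) thus replaces the bound $1$ in that theorem by $\rho^T$.
\end{remark}

\subsection{Closed-loop performance analysis}
For a constant matrix $A$, Lemma A.3 gives
\begin{equation}
\kappa=\max_{0\ne x\in\mathbb C^n}\frac{2|x^*Ax|}{|x|^2+|Ax|^2}.\label{lti}
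\end{equation}
The plant $I_2\otimes A$, which consists of two identical axes, has the same index. The next theorem shows that its rate is approached by a single Kalman filter. For such hyperbolic plants, no network is asymptotically slower than the slowest centralized filters.

\begin{theorem}
Let $A$ be constant and let $0<r<\rho$. For the plant $I_2\otimes A$ there is a constant sensor with $S>0$ whose steady-state Kalman filter has a closed-loop eigenvalue of modulus $r$. If the maximum in \eqref{lti} is attained at a real vector, the same holds for the plant $A$ itself.
\end{theorem}

\begin{IEEEproof}
Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Then $I_2\otimes A$ acts as $A$, and a Hermitian positive definite matrix is an admissible real $S$. The recursion started from $I$ preserves complex linearity, so we may compute in $\mathbb C^n$.

Let $x$ attain \eqref{lti}. Choose $\zeta$ with $|\zeta|=r$ and $\zeta x^*Ax>0$, and put
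\[
f=x-\zeta Ax,\qquad g=\zeta^{-1}A^\T f-f.
\]
By \eqref{lti} and \eqref{rho},
\[
x^*g=\big(r+r^{-1}-2/\kappa\big)|x^*Ax|>0.
\]
Hence $S=gg^*/(x^*g)+I-xx^*/|x|^2$ is Hermitian positive definite, and $Sx=g$.

Let $Y$, $\hat Y=Y+S$ and $M$ be the steady-state matrices for this sensor. They exist, and $M$ is Schur stable, because the plant is observable and $Q>0$ \cite{AM}. Put $d=f-Yx$. Then $A^\T f=\zeta(f+Sx)=\zeta(\hat Yx+d)$, so
\[
A^\T x=\zeta(\hat Y+A^\T A)x+\zeta d.
\]
By Lemma A.1, $M=(\hat Y+A^\T A)^{-1}A^\T$, and therefore
\[
Mx=\zeta x+\zeta(\hat Y+A^\T A)^{-1}d.
\]
Multiplying by $A$ and using $AM=I-Y$ gives $d=\zeta M^*d$. Since $|\zeta|<1$ and $M$ is Schur stable, $d=0$. Thus $Mx=\zeta x$.

If $x$ is real, then so are $\zeta$ and $S$, and the second axis is not needed.
\end{IEEEproof}

We next show what happens when hyperbolicity fails. Let $\mathcal P_N$ be the path on the nodes $1,\dots,N$ with the following data. Node $1$ has $S_1=I$, and the other nodes have no sensor. Node $i$ gives weight $1/4$ to node $i-1$ and weight $1/2$ to node $i+1$, when these exist, and the remaining weight to itself.

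This network is fixed and strongly connected, and its nonzero weights are at least $1/4$. Every node is observable with latency $N$. By Theorem 3, an invertible hyperbolic plant settles on it in $O(N+\log(1/\varepsilon))$ steps.

\begin{theorem}
Let $A$ be constant with an eigenvalue on the unit circle. Let $m$ be the size of the largest Jordan block belonging to such an eigenvalue. There is $c_0>0$, depending only on $A$, such that for every $N\ge2$ the filter on $\mathcal P_N$ with $P_j(1)=I$ has a noise-free run with $\max_j|e_j(1)|\le1$ and
\[
|e_N(k)|\ge c_0\quad\text{for all }1\le k\le c_0\,2^{N/(2m)}.
\]
\end{theorem}

\begin{IEEEproof}
Take $Av=\lambda v$ with $|\lambda|=|v|=1$, and choose $v$ real if $\lambda$ is real. Let $x(k)=\mathrm{Re}(\lambda^kv)$ and $x_j(1)=0$. Then $c_1\le|x(k)|\le1$ for some $c_1>0$. For nonreal $\lambda$, the lower bound holds because $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$ are linearly independent.

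The measure $j\mapsto2^j$ is invariant for the backward walk. Hence the walk from $(N,k)$ is at node $1$ at any given time with probability at most $2^{1-N}$.

The vectors $\xi_i=Y_ix_i$ satisfy $\xi_i(1)=0$ and
\[
\xi_i(k+1)=M_i(k)^\T\sum_j\pi_{ji}\big(\xi_j(k)+S_jx(k)\big).
\]
Start the walk at $(N,k)$ with $y=x_N(k)$. The identities of Stage 1 do not require $|y|=1$. By Cauchy--Schwarz,
\begin{align*}
V_k=y^\T\xi_N(k)&=\sum_{t<k}\E\big[y_t^\T S_{J_t}x(t)\big]\\
&\le\Big(\sum_{t<k}\sigma_t\Big)^{1/2}\big(k\,2^{1-N}\big)^{1/2}.
\end{align*}
By \eqref{i3}, $\sum_{t<k}\sigma_t\le V_k$. It follows that
\[
x_N(k)^\T Y_N(k)x_N(k)\le k\,2^{1-N}.
\]

Induction in \eqref{fus} and \eqref{pred} gives $P_j(k)\le\sum_{l<k}A^l(A^l)^\T$ for every $j$. Let $\Pi$ be the real spectral projector of $A$ for its eigenvalues on the unit circle. Then $\|\Pi P_N(k)\Pi^\T\|\le c_2k^{2m-1}$, with $c_2$ depending only on $A$. Hence
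\[
|\Pi x_N(k)|^2\le2c_2\,k^{2m}\,2^{-N}.
\]
Since $\Pi x(k)=x(k)$, we have $|\Pi e_N(k)|\ge c_1/2$ as long as the right side is at most $c_1^2/4$. This proves the theorem.
\end{IEEEproof}

Tracking models have their eigenvalues on the unit circle, so Theorem 6 applies to them. The classical device of fading memory \cite{SS} removes this slow transient.

\begin{corollary}
Let Assumption 1 hold with $A(k)$ periodic; the sensors and weights need not be periodic. For $\alpha>1$, replace \eqref{pred} by
\[
P_i(k+1)=\alpha^2A(k)\hat Y_i(k)^{-1}A(k)^\T+I.
\]
For every $\alpha$ sufficiently close to $1$, the plant $\alpha A$ has rate $\rho_\alpha<1$. Theorems 1(i), 2 and 3 then hold for the modified filter, under their remaining hypotheses and with the constants of $\alpha A$. In Theorem 1(i) the rate can be taken to be $\rho_\alpha/\alpha$.
\end{corollary}

\begin{IEEEproof}
The multipliers of $\alpha A$ are $\alpha^T$ times those of $A$. They avoid the unit circle for all but finitely many $\alpha$, so Lemma A.3 applies. The modified covariance recursion is that of the plant $\alpha A$. The modified noise-free error system is \eqref{err} for $\alpha A$, with its right side divided by $\alpha$. Finally, \eqref{gram} remains true when $A$ is replaced by $\alpha A$.
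\end{IEEEproof}

Inflation preserves consistency. Its price is a more conservative covariance bound, and for a non-hyperbolic plant the constants deteriorate as $\alpha\to1$.

\section{Examples}
The following examples are computed in closed form.

\begin{example}
Let $A$ be constant and normal. Expanding $x$ in \eqref{lti} in an orthonormal eigenbasis gives
\[
\rho=\max_\lambda\min\{|\lambda|,|\lambda|^{-1}\},
\]
where $\lambda$ ranges over the eigenvalues. This rate is exact without a second axis. Indeed, take one node with $S=\delta I$. The closed-loop eigenvalue belonging to $\lambda$ has modulus $|\lambda|/(\hat y+|\lambda|^2)$, where $\hat y>0$ solves $\hat y=\delta+\hat y/(\hat y+|\lambda|^2)$. This modulus tends to $\min\{|\lambda|,|\lambda|^{-1}\}$ as $\delta\to0$.

For $A=2$, the steady-state closed loop of every time-invariant network with bounded covariances has spectral radius at most $1/2$. A node at distance $D$ from all sensors has $P_i(k)\ge4^{D-1}$ for $k>D$. The factor supplied by the usual argument in Remark 1 is therefore no better than $1-4^{1-D}$.
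\end{example}

\begin{example}
The eigenvalues of $A$ do not determine the rate. For $A=\left[\begin{smallmatrix}0&h\\0&0\end{smallmatrix}\right]$ with $h>0$, formula \eqref{lti} gives
\[
\kappa=\frac{h}{\sqrt{1+h^2}},\qquad\rho=\frac{h}{1+\sqrt{1+h^2}}.
\]
The maximum is attained at a real vector, so $\rho$ is exact by Theorem 5. It tends to $1$ as $h\to\infty$, although $A$ is nilpotent.
\end{example}

\begin{example}
The convergence in Theorem 4(i) need not be geometric, even at a stable node. Let $A=1$ and $P_j(1)=1$. Node $1$ has no sensor and hears only itself. Node $2$ has $S_2=1$ and gives weight $1/2$ to each node. Then $P_1(k)=k$ diverges, while $Y_2(k)\to Y_2^\star=\sqrt2-1$. Since $Y_2(k)\ge Y_2^\star$, we have $\hat Y_2(k)-\hat Y_2^\star\ge1/(2k)$. This gives
\[
Y_2(k+1)-Y_2^\star\ge\frac1{9k}.
\]
Theorem 4(ii) rules out such behavior for hyperbolic plants.
\end{example}

\section{Conclusion}
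For hyperbolic plants with positive definite process noise, CI-based distributed Kalman filtering converges in information form at a rate that can be computed from the plant alone. The network affects the bound on a node's unweighted error only through that node's covariance. Under the standard conditions, this makes the settling time at most linear in the latency. For time-invariant plants with an eigenvalue on the unit circle, the settling time can be exponential, and a slight inflation repairs this. In periodic systems the information matrices converge without any observability hypothesis.

We have proved that $\rho$ is exact for time-invariant plants that have two identical axes, are normal, or have a real maximizer in \eqref{lti}. For other plants we have shown only that it is an upper bound. Singular process noise is not covered.

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

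\begin{lemma}
Let $\hat Y>0$, $Y=(A\hat Y^{-1}A^\T+I)^{-1}$ and $M=\hat Y^{-1}A^\T Y$. Then
\begin{gather*}
AM=I-Y,\qquad(\hat Y+A^\T A)M=A^\T,\\
M^\T\hat YM=(I-Y)-(I-Y)^2.
\end{gather*}
Moreover, for all $u$ and $y$,
\begin{multline}
u^\T\hat Yu+|y-Au|^2=y^\T Yy\\
+(u-My)^\T(\hat Y+A^\T A)(u-My).\label{square}
\end{multline}
\end{lemma}

\begin{IEEEproof}
We have $AM=(Y^{-1}-I)Y=I-Y$ and $\hat YM=A^\T Y$. These give the other two matrix identities. The left side of \eqref{square} is quadratic in $u$, with quadratic part $\hat Y+A^\T A$. It is minimized at $u=My$, where its value is $y^\T(I-Y)Yy+|Yy|^2=y^\T Yy$.
\end{IEEEproof}

\begin{lemma}
There are symmetric matrices $H(t)$, $t\ge1$, that satisfy \eqref{stor} and $-\kappa I\le H(t)\le\kappa A(t)^\T A(t)$.
\end{lemma}

\begin{IEEEproof}
Let $h_t(u)$ be the infimum of
\[
\sum_{\tau\ge t}\Big[\kappa\big(|u_{\tau+1}|^2+|A(\tau)u_\tau|^2\big)-2u_{\tau+1}^\T A(\tau)u_\tau\Big]
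\]
over finitely supported sequences $(u_\tau)_{\tau\ge t}$ with $u_t=u$. Extending such a sequence by zeros before $t$ and using \eqref{kappa} gives $h_t(u)\ge-\kappa|u|^2$. Taking $u_\tau=0$ for $\tau>t$ gives $h_t(u)\le\kappa|A(t)u|^2$.

Over a fixed finite horizon, the infimum is a finite partial infimum of a quadratic form, and so is a quadratic form in $u$. These forms decrease to $h_t$ as the horizon grows. Hence $h_t(u)=u^\T H(t)u$ for a symmetric $H(t)$. Restricting the infimum to sequences with $u_{t+1}=u'$ gives \eqref{stor}.
\end{IEEEproof}

\begin{lemma}
Let $A(k)$ have period $T$. Then
\begin{equation}
\kappa=\max\frac{2\,\mathrm{Re}\sum_{t=1}^Tu_{t+1}^*A(t)u_t}{\sum_{t=1}^T\big(|u_t|^2+|A(t)u_t|^2\big)},\label{bloch}
\end{equation}
where the maximum is over $\omega\in[0,2\pi]$ and nonzero complex sequences with $u_{t+T}=e^{\mathrm i\omega}u_t$. In particular, $\kappa<1$ if and only if $\Phi(T+1,1)$ has no eigenvalue of modulus one.
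\end{lemma}

\begin{IEEEproof}
The maximum exists by compactness. Extend $A$ periodically to all integers. Given a finitely supported sequence, extend it by zeros and put $\tilde u_t(\omega)=\sum_lu_{t+lT}e^{-\mathrm il\omega}$. Then $\tilde u_{t+T}=e^{\mathrm i\omega}\tilde u_t$. By Parseval's identity, the numerator and denominator in \eqref{kappa} are the averages over $\omega$ of those in \eqref{bloch}. Hence $\kappa$ is at most the maximum.

For the reverse inequality, truncate a maximizer to $l$ periods and let $l\to\infty$. Both forms split into the contributions of the real and imaginary parts, so one of these parts has at least the same ratio.

Finally, the denominator in \eqref{bloch} exceeds the numerator by $\sum_{t=1}^T|u_{t+1}-A(t)u_t|^2$. This vanishes for some nonzero admissible sequence exactly when $e^{\mathrm i\omega}$ is an eigenvalue of $\Phi(T+1,1)$.
\end{IEEEproof}

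The last lemma is the bound of \cite[Theorem 1]{Hu}, with its dependence on the latency made explicit.

\begin{lemma}
Let Assumptions 1 and 2 hold, and let node $i$ be observable with latency $D$. Then $P_i(k)\le e^{K_0D}I$ for $k>D+\mu$, where $K_0$ depends only on $a,a_l,s_u,\pi_l,\mu$ and $o$.
\end{lemma}

\begin{IEEEproof}
Put $\ell=D+\mu$ and $t=k-\ell$. Take the backward walk from $(i,k)$, and let $\bar y_\tau=\Phi(k,\tau)^{-1}y$. For $t\le\tau<k$,
\[
\bar y_\tau-y_\tau=\sum_{\nu=\tau+1}^k\Phi(\nu,\tau)^{-1}\big(y_\nu-A(\nu-1)y_{\nu-1}\big).
\]
By \eqref{i3} and Cauchy--Schwarz, $\E|\bar y_\tau-y_\tau|^2\le\ell B^\ell V_k$, where $B=\max\{1,a_l^{-2}\}$.

For $j\in\mathcal R$ and $t\le\tau<t+\mu$, the event $J_\tau=j$ has probability at least $\pi_l^\ell$. Since $\bar y_\tau=\Phi(\tau,t)\bar y_t$ is deterministic, \eqref{gram} gives
\begin{align*}
\pi_l^\ell o|\bar y_t|^2&\le\sum_{\tau=t}^{t+\mu-1}\E\big[\bar y_\tau^\T S_{J_\tau}(\tau)\bar y_\tau\big]\\
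&\le2\sum_{\tau<k}\sigma_\tau+2s_u\mu\ell B^\ell V_k\\
&\le2\big(1+s_u\mu\ell B^\ell\big)V_k.
\end{align*}
Finally, $|y|\le a^\ell|\bar y_t|$, $V_k=y^\T Y_i(k)y$ and $\ell\le(1+\mu)D$. Hence $Y_i(k)\ge e^{-K_0D}I$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{JU} S. J. Julier and J. K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. Amer. Control Conf.}, 1997.
\bibitem{BC} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol. 50, no. 3, pp. 707--718, 2014.
\bibitem{HXF} X. He, W. Xue, and H. Fang, ``Consistent distributed state estimation with global observability over sensor network,'' \emph{Automatica}, vol. 92, 2018.
\bibitem{Qian} J. Qian, P. Duan, Z. Duan, and L. Shi, ``Harmonic-coupled Riccati equation and its applications in distributed filtering,'' arXiv:2211.11247.
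\bibitem{Hu} Z. Hu, B. Chen, C. Sun, and L. Yu, ``Covariance-intersection-based distributed Kalman filtering: Stability problems revisited,'' arXiv:2504.05681, 2025.
\bibitem{CFM} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{CT} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Commun. Math. Phys.}, vol. 34, 1973.
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol. 43, 1984.
\bibitem{Willems} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 16, no. 6, 1971.
\bibitem{Ando} T. Ando, ``Structure of operators with numerical radius one,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{Kras} M. A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.
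\bibitem{Bougerol} P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol. 31, no. 4, 1993.
\bibitem{Bocquet} M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, ``Degenerate Kalman filter error covariances and their convergence onto the unstable subspace,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol. 5, 2017.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{SS} H. W. Sorenson and J. E. Sacks, ``Recursive fading memory filtering,'' \emph{Information Sciences}, vol. 3, 1971.
\end{thebibliography}
\end{document}
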